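# An elementary proof of two oracle inequalities in a mixed-effect Ornstein–Uhlenbeck model

Claude

*Autonomous unpublished manuscript*

**Abstract** Dion (Metrika 79:919–951, 2016) established $\mathbb L^2$-oracle inequalities for two adaptive estimators of the density of the random effect in an Ornstein–Uhlenbeck model: a kernel estimator, and a deconvolution estimator with two tuning parameters. We give a short, self-contained proof of both. As in the original theorems, the density is square integrable, the trajectories are observed continuously, the other model parameters are known, and the tuning parameters range over suitable finite grids. Talagrand's inequality is replaced by a telescoping sum and the inequality $e^x\le 1+x+x^2$ for $|x|\le1$. The estimators, the selection rules and the orders of the remainder terms are unchanged, and smaller penalty constants are allowed.

**Keywords** Ornstein–Uhlenbeck process · Mixed-effect model · Kernel estimator · Deconvolution · Goldenshluger–Lepski method · Oracle inequality

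**Mathematics Subject Classification** 62G07 · 62M05

## 1 Introduction

Stochastic differential equations with random effects describe repeated experiments whose dynamics differ through an unobserved parameter (see Delattre 2020 for a review). Nonparametric estimators of the density of this parameter were proposed by Comte et al. (2013). Dion (2016) studied the model

$$
dX_j(t)=\Big(\phi_j-\frac{X_j(t)}{\alpha}\Big)dt+\sigma\,dW_j(t),\qquad X_j(0)=x_j,\qquad j=1,\dots,N. \tag{1}
$$

Here the $W_j$ are independent Wiener processes. The $\phi_j$ are i.i.d. with unknown density $f$ and are independent of the $W_j$. The trajectories are observed on $[0,T]$, and $\alpha>0$, $\sigma>0$ and the $x_j$ are known. The main results of Dion (2016), Theorems 3.1 and 4.1, are oracle inequalities for a kernel estimator and a deconvolution estimator, both tuned by the method of Goldenshluger and Lepski (2011).

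The original proofs write the stochastic errors as suprema of empirical processes and apply the concentration inequality of Talagrand (1996). This is the usual route to such results. Lacour and Massart (2016) give a compact proof for a simplified bandwidth selection rule, with direct observations and a bounded density. It also rests on Talagrand's inequality, in the form due to Klein and Rio (2005).

Our purpose is to prove both theorems of Dion (2016) without quoting any concentration result. We regard the two estimators as averages of translates of a function. One deviation lemma then serves for both, and its hypotheses only involve the $\mathbb L^2$-norm of this function and the supremum of its Fourier transform. The rest of the argument is deterministic.

Several ideas come from earlier work. The deterministic step is the comparison argument of Goldenshluger and Lepski (2011); see Lepski (2022) for an abstract treatment. For the deviation lemma, we bound the norm of a vector-valued sum, path by path, by a constant plus a real martingale. This principle is taken from Rakhlin and Sridharan (2015), who derive such bounds from regret inequalities for gradient descent. Related reductions appear in Cutkosky and Mehta (2021) and Zhang and Cutkosky (2022). We obtain ours from a standard smoothing of the norm, and treat the real martingale by the classical exponential method (Freedman 1975). For general Hilbert-valued martingale inequalities, see Pinelis (1994) and Janz (2026), whose Proposition 4.6 separates the trace and the operator norm of the covariance. Up to constants, our deviation lemma also follows from Talagrand's inequality. The contribution of this note is the short and complete route to the two theorems.

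Section 2 presents the estimators and states the two lemmas. The oracle inequalities are stated in Sects. 3 and 4, and Sect. 5 compares the argument with the original one. The theorems are proved in Appendix 1 and the lemmas in Appendix 2.

## 2 Presentation of the strategy

### 2.1 Notation and assumptions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(\mathbb R)$, $\|\cdot\|_p$ for the $\mathbb L^p$-norm, $\star$ for convolution, and $x_+=\max(x,0)$. The Fourier transform is $g^*(u)=\int e^{iux}g(x)dx$. We use Plancherel's formula $\|g^*\|^2=2\pi\|g\|^2$ and its consequence

$$
\|g_1\star g_2\|\le\|g_1^*\|_\infty\|g_2\|, \tag{2}
$$

together with $\|g_1^*\|_\infty\le\|g_1\|_1$ for integrable $g_1$.

Throughout, the only assumption on the density is $f\in\mathbb L^2(\mathbb R)$. Ties in the selection rules are broken according to a fixed order.

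### 2.2 A common form for the estimators

For $0<\tau\le T$, the variables

$$
Z_{j,\tau}=\frac1\tau\Big(X_j(\tau)-x_j+\frac1\alpha\int_0^\tau X_j(t)dt\Big)=\phi_j+\frac\sigma\tau W_j(\tau),\qquad j=1,\dots,N,
$$

are observed. They are i.i.d. with density $f\star\gamma_\tau$, where $\gamma_\tau$ is the $\mathcal N(0,\sigma^2/\tau)$ density. Both estimators below have the form

$$
\widehat g(x)=\frac1N\sum_{j=1}^N L(x-Z_{j,\tau}) \tag{3}
$$

for a real function $L\in\mathbb L^2(\mathbb R)$. The mean of such an estimator is $\mathbb E[\widehat g]=L\star\gamma_\tau\star f$.

### 2.3 Two lemmas

The first lemma contains all the probability that we need.

**Lemma 2.1** *Let $\widehat g$ be given by (3), and let $a,b>0$ satisfy $\|f\|\,\|L^*\|_\infty\le a$ and $\|L\|\le b\le a\sqrt N$. Then*

$$
\mathbb E\Big[\Big(\|\widehat g-\mathbb E[\widehat g]\|-\frac{2b}{\sqrt N}\Big)_+^2\Big]\le\frac{13ab}{N}\,e^{-b/(64a)}.
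$$

The second is deterministic.

**Lemma 2.2** *Let $\Theta$ be a finite set and $p:\Theta\to[0,\infty)$. For $\theta,\theta'\in\Theta$, let $g_\theta$ and $g_{\theta,\theta'}=g_{\theta',\theta}$ belong to $\mathbb L^2(\mathbb R)$. Let $\widehat\theta$ minimize $A+p$, where*

$$
A(\theta)=\max_{\theta'\in\Theta}\big(\|g_{\theta,\theta'}-g_{\theta'}\|^2-p(\theta')\big)_+ .
$$

*Suppose that $\theta\in\Theta$ and $\beta\ge0$ satisfy*

(i) $\|g_{\theta,\theta'}-g_{\theta'}\|\le\sqrt{p(\theta')/2}+\beta$ *for all* $\theta'\in\Theta$,

(ii) $\|g_\theta-f\|\le\sqrt{p(\theta)/2}+\beta$.

*Then $\|g_{\widehat\theta}-f\|^2\le9p(\theta)+18\beta^2$.*

## 3 Study of the kernel estimator

Let $K\in\mathbb L^1(\mathbb R)\cap\mathbb L^2(\mathbb R)$ be a real $\mathcal C^2$ function with $\int K=1$ and $K''\in\mathbb L^2(\mathbb R)$. In particular $\|K\|_1\ge1$. With $K_h=h^{-1}K(\cdot/h)$, set

$$
\widehat f_h(x)=\frac1N\sum_{j=1}^NK_h(x-Z_{j,T}),\qquad \widehat f_{h,h'}=K_{h'}\star\widehat f_h=K_h\star\widehat f_{h'},\qquad f_h=K_h\star f .
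$$

The bandwidth ranges over a nonempty finite set $\mathcal H\subset[1/N,\infty)$ such that

$$
\sum_{h\in\mathcal H}h^{-1/2}e^{-c/\sqrt h}\le S(c)<\infty\qquad\text{for all }c>0, \tag{4}
$$

where $S$ does not depend on $N$ or $T$. One such set is $\{k^{-2}:1\le k\le\sqrt N\}$. The selected bandwidth $\widehat h$ minimizes $A(h)+V(h)$ over $\mathcal H$, where

$$
V(h)=\kappa_1\frac{\|K\|_1^2\|K\|^2}{Nh}+\kappa_2\frac{\sigma^4\|K\|_1^2\|K''\|^2}{T^2h^5},\qquad
A(h)=\max_{h'\in\mathcal H}\big(\|\widehat f_{h,h'}-\widehat f_{h'}\|^2-V(h')\big)_+ .
$$

**Theorem 3.1** *Let $f\in\mathbb L^2(\mathbb R)$, and let $K$ and $\mathcal H$ be as above. If $\kappa_1\ge32$ and $\kappa_2\ge2$, then*

$$
\mathbb E\big[\|\widehat f_{\widehat h}-f\|^2\big]\le\min_{h\in\mathcal H}\big\{20\|K\|_1^2\|f-f_h\|^2+9V(h)\big\}+\frac{C_2}N,
$$

*where $C_2$ depends only on $\|f\|$, $\|K\|$, $\|K\|_1$ and the function $S$.*

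This contains Theorem 3.1 of Dion (2016), where the leading constant is $30\|K\|_1^2+6$ and the proof requires $\kappa_1\ge40$ and $\kappa_2\ge10/3$. The function $S$ enters the remainder in that proof as well. The further conditions imposed there, $h^5T^2\ge1$ and $\operatorname{Card}(\mathcal H)\le N$, are not needed.

## 4 Study of the deconvolution estimator

Fix an integer $P\ge0$ and $0<\Delta<1$, and let

$$
\mathcal S=\Big\{\frac{2}{2^l\sigma}:l=0,\dots,P\Big\},\qquad
\mathcal M=\Big\{m_k=\frac{\sqrt{k\Delta}}\sigma:k\in\mathbb N^*,\ m_k\le N\Big\},
$$

$$
\mathcal C=\{(m,s)\in\mathcal M\times\mathcal S:m^2/s^2\le T\}.
$$

The set $\mathcal C$ is stable under the coordinatewise minimum $\wedge$. Indeed, if $(m,s),(m',s')\in\mathcal C$ and, say, $s\le s'$, then $(m\wedge m')/(s\wedge s')\le m/s\le\sqrt T$.

For $(m,s)\in\mathcal C$, define $f_m$ by $f_m^*=f^*\mathbf 1_{[-m,m]}$, and set

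$$
\widetilde f_{m,s}(x)=\frac1{2\pi}\int_{-m}^me^{-iux}\,\frac1N\sum_{j=1}^Ne^{iuZ_{j,m^2/s^2}}\,e^{\frac{u^2\sigma^2s^2}{2m^2}}\,du .
$$

The selected pair $(\widetilde m,\widetilde s)$ minimizes $\Gamma_{m,s}+\operatorname{pen}(m,s)$ over $\mathcal C$, where

$$
\operatorname{pen}(m,s)=\kappa\frac mNe^{\sigma^2s^2},\qquad
\Gamma_{m,s}=\max_{(m',s')\in\mathcal C}\big(\|\widetilde f_{(m,s)\wedge(m',s')}-\widetilde f_{m',s'}\|^2-\operatorname{pen}(m',s')\big)_+ .
$$

**Theorem 4.1** *Let $f\in\mathbb L^2(\mathbb R)$ and let $\mathcal C$ be nonempty. If $\kappa\ge32/\pi$, then*

$$
\mathbb E\big[\|\widetilde f_{\widetilde m,\widetilde s}-f\|^2\big]\le\min_{(m,s)\in\mathcal C}\big\{20\|f-f_m\|^2+9\operatorname{pen}(m,s)\big\}+\frac{C'(P+1)}N,
$$

*where $C'$ depends only on $\|f\|$, $\sigma$ and $\Delta$.*

This contains Theorem 4.1 of Dion (2016), which is proved there for $\kappa\ge24$ and stated under the additional assumption $f^*\in\mathbb L^1(\mathbb R)$.

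## 5 Discussion

The argument is simpler than the original one in three respects.

First, the selection rules do not need concentration of the stochastic error around its mean. They only need a bound above a fixed multiple of $\|L\|/\sqrt N$. In a Hilbert space such a bound comes from expanding a square, so no empirical process theory is required.

Second, we work with the law of $Z_{j,\tau}$ itself, whose density has $\mathbb L^2$-norm at most $\|f\|$. One variance computation then covers both estimators. It involves no comparison of $Z_{j,T}$ with $\phi_j$, which is why the condition $h^5T^2\ge1$ disappears.

Third, the auxiliary estimators need no probabilistic study. A single random variable, denoted by $R$ below, controls all comparisons at once. This removes the five-term decomposition in the kernel case and the four-case analysis in the deconvolution case.

Like the two original theorems, our statements concern the exact variables $Z_{j,\tau}$. For the effect of discrete sampling we refer to Comte et al. (2013) and Dion (2016). We have not tried to optimize the constants.

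## 6 Appendix 1: Proofs of the theorems

Both proofs end with the inequality

$$
18(B+2R)^2\le20B^2+720R^2, \tag{5}
$$

whose two sides differ by $2(B-18R)^2$.

### 6.1 Proof of Theorem 3.1

Put $a=\max(\|K\|_1\|f\|,\|K\|)$, $b_h=\|K_h\|=\|K\|/\sqrt h$, and

$$
\eta_h=\widehat f_h-\mathbb E[\widehat f_h],\qquad R=\max_{h\in\mathcal H}\big(\|\eta_h\|-2b_h/\sqrt N\big)_+ .
$$

Since $\|K_h^*\|_\infty\le\|K\|_1$ and $h\ge1/N$, Lemma 2.1 applies to each $\widehat f_h$. Bounding the maximum by the sum and using (4), we get

$$
\mathbb E[R^2]\le\frac{13a\|K\|}N\,S\Big(\frac{\|K\|}{64a}\Big). \tag{6}
$$

As $\kappa_1\ge32$, the definition of $R$ gives

$$
\|\eta_h\|\le\|K\|_1\|\eta_h\|\le\sqrt{V(h)/8}+\|K\|_1R\qquad\text{for all }h\in\mathcal H. \tag{7}
$$

Fix $h\in\mathcal H$. We check the conditions of Lemma 2.2 with $p=V$ and $\beta=\|K\|_1(\|f-f_h\|+2R)$.

(i) Since $\widehat f_{h'}=\eta_{h'}+K_{h'}\star\gamma_T\star f$,

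$$
\widehat f_{h,h'}-\widehat f_{h'}=K_h\star\eta_{h'}-\eta_{h'}+K_{h'}\star\gamma_T\star(f_h-f).
$$

By (2) and (7), the norm of this function is at most

$$
2\|K\|_1\|\eta_{h'}\|+\|K\|_1\|f-f_h\|\le\sqrt{V(h')/2}+\beta .
$$

(ii) The Fourier transform of $\mathbb E[\widehat f_h]-f_h$ is $K_h^*(u)f^*(u)(e^{-\sigma^2u^2/(2T)}-1)$. Since $|f^*|\le1$, its modulus is at most $\sigma^2u^2|K_h^*(u)|/(2T)$. Hence, as $\kappa_2\ge2$,

$$
\|\mathbb E[\widehat f_h]-f_h\|\le\frac{\sigma^2}{2T}\|(K_h)''\|=\frac{\sigma^2\|K''\|}{2Th^{5/2}}\le\sqrt{V(h)/8}.
$$

With (7) and the triangle inequality, this yields $\|\widehat f_h-f\|\le\sqrt{V(h)/2}+\beta$.

Lemma 2.2 and (5) now give

$$
\|\widehat f_{\widehat h}-f\|^2\le9V(h)+20\|K\|_1^2\|f-f_h\|^2+720\|K\|_1^2R^2 .
$$

Take expectations, use (6) and minimize over $h$. □

### 6.2 Proof of Theorem 4.1

The estimator $\widetilde f_{m,s}$ has the form (3), with $\tau=m^2/s^2$ and

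$$
L^*(u)=\mathbf 1_{[-m,m]}(u)\,e^{\frac{u^2\sigma^2s^2}{2m^2}}=\frac{\mathbf 1_{[-m,m]}(u)}{\gamma_\tau^*(u)} .
$$

The function $L$ is real because $L^*$ is real and even, and $\mathbb E[\widetilde f_{m,s}]=L\star\gamma_\tau\star f=f_m$. Put

$$
a=e^2\max(1,\|f\|),\qquad b_{m,s}=\sqrt{\frac m\pi}\,e^{\sigma^2s^2/2},\qquad
R=\max_{(m,s)\in\mathcal C}\Big(\|\widetilde f_{m,s}-f_m\|-\frac{2b_{m,s}}{\sqrt N}\Big)_+ .
$$

Plancherel's formula gives $\|L\|\le b_{m,s}$. Since $\sigma s\le2$ and $m\le N$, we also have $\|L^*\|_\infty\le e^2$ and $\sqrt m/2\le b_{m,s}\le a\sqrt m\le a\sqrt N$. So Lemma 2.1 applies, and summing over $\mathcal C$ gives

$$
\mathbb E[R^2]\le\frac{13a^2(P+1)}N\sum_{k\ge1}\sqrt{m_k}\,e^{-\sqrt{m_k}/(128a)},\qquad m_k=\frac{\sqrt{k\Delta}}{\sigma}. \tag{8}
$$

The series converges, and its sum depends only on $\|f\|$, $\sigma$ and $\Delta$. As $\kappa\ge32/\pi$, we have $\operatorname{pen}(m,s)\ge32b_{m,s}^2/N$, so that

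$$
\|\widetilde f_{m,s}-f_m\|\le\sqrt{\operatorname{pen}(m,s)/8}+R\qquad\text{for all }(m,s)\in\mathcal C. \tag{9}
$$

Fix $(m,s)\in\mathcal C$. We check the conditions of Lemma 2.2 with $g_{\theta,\theta'}=\widetilde f_{\theta\wedge\theta'}$, $p=\operatorname{pen}$ and $\beta=\|f-f_m\|+2R$. Condition (ii) follows at once from (9).

For (i), apply (9) to $(m',s')$ and to $(m,s)\wedge(m',s')$, which lies in $\mathcal C$ and has penalty at most $\operatorname{pen}(m',s')$. This gives

$$
\|\widetilde f_{(m,s)\wedge(m',s')}-\widetilde f_{m',s'}\|\le\sqrt{\operatorname{pen}(m',s')/2}+2R+\|f_{m'}-f_{m\wedge m'}\| .
$$

The last norm is at most $\|f-f_m\|$, because $f_{m'}-f_{m\wedge m'}$ has Fourier transform $f^*\mathbf 1_{\{m<|u|\le m'\}}$. Thus (i) holds, and Lemma 2.2 and (5) give

$$
\|\widetilde f_{\widetilde m,\widetilde s}-f\|^2\le9\operatorname{pen}(m,s)+20\|f-f_m\|^2+720R^2 .
$$

Take expectations, use (8) and minimize over $(m,s)$. □

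## 7 Appendix 2: Proofs of the lemmas

### 7.1 Proof of Lemma 2.1

Let $Y_j=L(\cdot-Z_{j,\tau})$ and $\xi_j=Y_j-\mathbb E[Y_j]$, and put $U_0=0$, $U_j=\xi_1+\dots+\xi_j$. The $Y_j$ are i.i.d. elements of the real space $\mathbb L^2(\mathbb R)$ with $\|Y_j\|\le b$, and $\widehat g-\mathbb E[\widehat g]=U_N/N$.

If $b\le5a$, the expectation to be bounded is at most $\mathbb E\|U_N/N\|^2\le b^2/N\le5ab/N$. This suffices, since $5\le13e^{-5/64}$. Assume from now on that $b>5a$.

*Moments.* Let $\|t\|\le1$ and $\psi(z)=\langle t,L(\cdot-z)\rangle$. The function $\psi$ is the convolution of $t$ with $x\mapsto L(-x)$. By the Cauchy–Schwarz inequality and (2),

$$
\mathbb E|\langle t,Y_j\rangle|=\int|\psi|\,(f\star\gamma_\tau)\le\|\psi\|\,\|f\star\gamma_\tau\|\le\|L^*\|_\infty\|f\|\le a .
$$

Taking the supremum over $t$ gives $\|\mathbb E[Y_j]\|\le a<b/5$. Since also $|\langle t,Y_j\rangle|\le b$, we obtain

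$$
\|\xi_j\|^2\le(6b/5)^2\le\tfrac32b^2,\qquad \mathbb E[\langle t,\xi_j\rangle^2]\le\mathbb E[\langle t,Y_j\rangle^2]\le ab. \tag{10}
$$

*A telescoping sum.* Put

$$
r=b\sqrt N,\qquad \rho_j=\sqrt{r^2+\|U_j\|^2},\qquad D_j=\langle U_{j-1}/\rho_{j-1},\,\xi_j\rangle .
$$

Using $(\rho_j-\rho_{j-1})^2\ge0$, then $\rho_{j-1}\ge r$ and (10), we find

$$
\rho_j-\rho_{j-1}\le\frac{\rho_j^2-\rho_{j-1}^2}{2\rho_{j-1}}=D_j+\frac{\|\xi_j\|^2}{2\rho_{j-1}}\le D_j+\frac{3r}{4N}.
$$

Sum over $j$. Since $\rho_0=r$ and $\|U_N\|\le\rho_N$,

$$
\|U_N\|-2r\le\sum_{j=1}^ND_j-\frac r4 . \tag{11}
$$

*An exponential moment.* The vector $U_{j-1}/\rho_{j-1}$ has norm at most one and depends only on $\xi_1,\dots,\xi_{j-1}$. Conditionally on these variables, $D_j$ is therefore centred, with second moment at most $ab$ by (10).

Let $\lambda=1/(8a\sqrt N)$. Then $|\lambda D_j|\le2\lambda b\le1$, because $b\le a\sqrt N$. From $e^x\le1+x+x^2$ for $|x|\le1$, we get

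$$
\mathbb E[e^{\lambda D_j}\mid\xi_1,\dots,\xi_{j-1}]\le1+\lambda^2ab\le e^{\lambda^2ab}.
$$

Now use $x_+^2\le e^x$, then (11), and condition successively:

$$
\lambda^2\,\mathbb E\big[(\|U_N\|-2r)_+^2\big]\le e^{-\lambda r/4}\,\mathbb E\big[e^{\lambda\sum_jD_j}\big]\le e^{-\lambda r/4+N\lambda^2ab}=e^{-b/(64a)} .
$$

Divide by $\lambda^2N^2=N/(64a^2)$ and note that $64a^2\le13ab$. □

### 7.2 Proof of Lemma 2.2

Let $q=p(\theta)+2\beta^2$. Squaring (i) and (ii) with $(x+y)^2\le2x^2+2y^2$ gives $A(\theta)\le2\beta^2$ and $\|g_\theta-f\|^2\le q$. In particular,

$$
A(\widehat\theta)+p(\widehat\theta)\le A(\theta)+p(\theta)\le q .
$$

By the symmetry $g_{\theta,\widehat\theta}=g_{\widehat\theta,\theta}$ and the definition of $A$,

$$
\begin{aligned}
\|g_{\widehat\theta}-g_\theta\|^2&\le2\|g_{\theta,\widehat\theta}-g_{\widehat\theta}\|^2+2\|g_{\widehat\theta,\theta}-g_\theta\|^2\\
&\le2\big(A(\theta)+p(\widehat\theta)\big)+2\big(A(\widehat\theta)+p(\theta)\big)\le4q .
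\end{aligned}
$$

Hence $\|g_{\widehat\theta}-f\|\le3\sqrt q$. □
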